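# The Worker-Task Specialization Model with an Arbitrary Reliability Matrix: Optimal Inference and Matching Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourcing obtains labels by combining noisy answers from many workers. In the $d$-type specialization model, the reliability of an answer depends on the hidden types of the task and the worker. Kim, Lee and Chung bounded the sample complexity when all reliabilities are known. Without side information, they proved order-wise optimality of an algorithm for a two-parameter family of reliability matrices. We treat every reliability matrix and all type priors. We give a polynomial-time algorithm that fixes its assignment in advance and knows neither the types nor the matrix. Given polynomially many tasks, its risk approaches the exact Bayes risk of an estimator that is told the model and all worker types. We also determine this risk by an explicit formula, up to universal constants in the budget and the error, and attain the formula with a second algorithm under a milder condition on the number of tasks. Hidden task types can raise the sample complexity by a factor of order $\log d$. For a fixed model and vanishing error they raise it by a factor of at most two, which is sharp.

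## I. Introduction

A crowdsourcing platform labels a large collection of tasks by paying non-expert workers for answers. Any one answer may be wrong, so each task is shown to several workers. The cost of a scheme is the number of answers per task needed to bring the expected fraction of wrong labels down to a target $\alpha$.

The classical model gives each worker one skill level for all tasks. This is unsuitable when different tasks need different expertise. In the $d$-type specialization model, a worker of type $w$ answers a task of type $t$ correctly with probability $\mathcal Q(t,w)$, and the types are hidden.

Kim, Lee and Chung [1] studied this model for general $\mathcal Q$. Their information-theoretic bounds concern a maximum likelihood (ML) oracle that knows the reliability of every answer, and the bounds match only in certain regimes. Their algorithm without side information requires two assortativity assumptions. It is shown to be order-wise optimal when $\mathcal Q$ has one value $p$ on the diagonal and one value $q$ elsewhere, with the further restriction $\log(1/\alpha)\gtrsim d$ if $q=1/2$.

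We remove these restrictions and obtain the following results.

- **Exact optimality.** For every model, an efficient algorithm with $k+o(1)$ answers per task approaches the smallest risk that any assignment fixed in advance can achieve with $k$ answers per task (Theorems 2 and 3). A version with exhaustive search does the same among schemes that select workers from earlier answers, as in [1].
- **A formula for the limit.** An explicit function of the correlations between task types determines this risk, up to constants that do not depend on the model (Theorems 1 and 2).
- **No separation conditions.** A second efficient algorithm attains the formula with about $dk^2$ tasks when the task types are balanced (Theorem 4). Neither algorithm needs to recover any type.

### A. Related works

*1) Prior works on crowdsourcing systems.* For the Dawid-Skene model [2], order-optimal budgets were found in [3] and the exact error exponent in [4]. The models of [5], [6] add task difficulty but keep a single ranking of the workers. Shah and Lee [7] introduced the $d$-type model with $q=1/2$ and achieved $O(d\log(d/\alpha)/(2p-1)^2)$ answers per task. General $q$ was treated in [8] and general $\mathcal Q$ in [1], which is the closest work to ours. We borrow from these papers the device of assigning a few pilot tasks to many workers. For two task types, Mandal et al. [9] analyze type-agnostic weighted voting and give conditions under which spectral clustering recovers the task types.

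*2) Other relevant problems.* Bounding a testing risk by an exponential moment of the overlap of two random signals is the standard second moment method; see [10, Proposition 3.2] and the references there. For Gaussian shifts, [11] finds the detection radius of arbitrary sets of fixed directions up to constants, using one linear functional that is large on every signal. Our weights in Lemma 4 play a similar role, and we do not claim that the tightness of second moment bounds is a new phenomenon. Labeling differs from detection in that both hypotheses are mixtures, different types need different confidence levels, and the model must be learned.

Lemma 2 is a variant of reverse hypercontractivity [12], [13]. Smoothing a test with such an inequality is the method of Liu, van Handel and Verdú [14]. Our neighborhoods adapt the dissimilarity of Zhang, Levina and Zhu [15], and Algorithm 2 is an empirical Bayes rule in the sense of Robbins [16].

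### B. Organization of the paper

Section II defines the model and Section III states its limits. Section IV presents the algorithms, Section V compares them with earlier guarantees, and Section VI concludes. Section VII proves the algorithmic theorems. The remaining proofs are in the appendices.

### C. Notations

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. Constants hidden in $\asymp$ and $O(\cdot)$ are universal unless a parameter is said to be fixed. We use $0^0=1$, $0^{-\lambda}=\infty$ for $\lambda>0$, $1/\infty=0$ and $\inf\emptyset=\infty$.

## II. Model and problem formulation

### A. Observation model

**Definition 1** (The $d$-type specialization model [1]). There are $m$ tasks with unknown labels $a_i\in\{\pm1\}$. Task types $t_i\sim\mu$ and worker types $w_j\sim\nu$ are independent elements of $[d]$. For each pair $(i,j)$ in the assignment set $\mathcal A$, the answer $M_{ij}$ equals $a_i$ with probability $\mathcal Q(t_i,w_j)\in[1/2,1]$ and equals $-a_i$ otherwise. The answers are independent given the types.

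We discard types of probability zero and write $\mu_{\min},\nu_{\min}$ for the smallest remaining masses. Put

$$x_t(w)=2\mathcal Q(t,w)-1,\qquad \bar x_t=\sum_w\nu(w)x_t(w),\qquad G(s,t)=\sum_w\nu(w)x_s(w)x_t(w).$$

Note that $0\le G(s,t)\le\bar x_t\le1$.

**Definition 2** (Hardness). For a nonempty set $U$ of task types, let $\mathbb E_U$ denote expectation over independent types $s,t$ drawn from $\mu$ conditioned on $U$. Define

$$H(\lambda)=\max_{U}\frac{\mu(U)}{\mathbb E_U\big[(1-G(s,t))^{-\lambda}\big]},\qquad \kappa(\alpha)=\inf\{\lambda\ge0:H(\lambda)\le\alpha\}.\tag{1}$$

The function $H$ is nonincreasing. It is large when some sizable group of task types shares few reliable workers. For a distribution $\pi$ on the worker types, define $G_\pi$ and $H_\pi$ with $\pi$ in place of $\nu$, and let $H^\circ(\lambda)=\inf_\pi H_\pi(\lambda)$.

We also use three quantities from [1]. With $\varrho_t=\sum_w\nu(w)\sqrt{1-x_t(w)^2}$, they are

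$$\gamma_1=-\log\max_t\varrho_t,\qquad\gamma_2=-\log\sum_t\mu(t)\varrho_t,\qquad\Gamma=\log\frac{\max\mathcal Q}{1-\max\mathcal Q}.$$

### B. Performance metric

The *risk* of a possibly randomized estimator is $\sup_{\mathbf a}\frac1m\sum_i\mathbb P\{\hat a_i\ne a_i\}$. Let $\mathcal A(i)$ be the set of workers assigned to task $i$.

An assignment is *fixed* if it does not depend on the types or the answers. This is the setting of the limits in [1]. An assignment is *one-shot* if the tasks are handled in an order chosen in advance, and $\mathcal A(i)$ is chosen from the answers to earlier tasks. The algorithms of [1], [7] are one-shot.

The *sample complexity* $k^*(\alpha)$ is the infimum of all $\bar k$ such that, for all large $m$, some fixed assignment with $|\mathcal A|\le\bar km$ and some estimator based on the answers have risk at most $\alpha$.

Our benchmark is a single task whose workers have known types $\mathbf v=(v_1,\dots,v_k)$. If its label is $+1$, its answers have law

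$$P_{\mathbf v}(y)=\sum_t\mu(t)\prod_{j=1}^k\frac{1+x_t(v_j)y_j}{2}.$$

Its Bayes risk under a uniform label is $R(\mathbf v)=\frac12\sum_y\min\{P_{\mathbf v}(y),P_{\mathbf v}(-y)\}$. Set

$$R_k=\mathbb E_{\mathbf v\sim\nu^{\otimes k}}R(\mathbf v),\qquad R_k^\circ=\min_{\mathbf v}R(\mathbf v).$$

Both sequences are nonincreasing in $k$.

## III. Information-theoretic limits on the sample complexity

The following two theorems hold for every $d,\mathcal Q,\mu,\nu$. They are proved in Appendices A and B.

**Theorem 1** (Information-theoretic achievability). *For every $k\ge1$, we have $R_k\le7H(k/54)$ and $R_k^\circ\le7H^\circ(k/54)$.*

**Theorem 2** (Statistical impossibility). *For every $k$, we have $R_k\ge\frac14H(3k)$. Moreover, the following hold for every estimator, even one that is told $\mathcal Q,\mu,\nu$ and all worker types.*

*(a) Under a fixed assignment with $|\mathcal A|\le\bar km$, the risk is at least*

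$$\frac1m\sum_iR_{|\mathcal A(i)|}\ \ge\ \frac18H(6\bar k).$$

*(b) Under a one-shot assignment with $\mathbb E|\mathcal A|\le\bar km$, the risk is at least $\frac1m\sum_i\mathbb ER^\circ_{|\mathcal A(i)|}$. If $\Gamma<\infty$, this is at least $\frac18H^\circ((6+4\Gamma)\bar k)$.*

Section IV shows that $R_k$ and $R_k^\circ$ can be approached without any of this knowledge. To state the consequences, let $P_t^\pm(w,y)=\nu(w)(1\pm x_t(w)y)/2$ and

$$\gamma^*=\min_{s,t}C(P_s^+,P_t^-),\qquad C(P,P')=-\min_{0\le z\le1}\log\sum P^z(P')^{1-z}.$$

**Corollary 1** (Sample complexity).

*(i) For every model and every $\alpha<1/8$,*

$$\tfrac16\,\kappa(8\alpha)\le k^*(\alpha)\le54\,\kappa(\alpha/8)+1.$$

*(ii) If $\alpha\le\mu_{\min}/16$, then $k^*(\alpha)\asymp1+\kappa(\alpha)$.*

*(iii) Suppose that $\mu$ is uniform and that each row of the matrix $(-\log(1-G(s,t)))_{s,t}$ is a permutation of finite numbers $\ell_1\ge\dots\ge\ell_d$. Then for $\alpha\le1/32$,*

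$$k^*(\alpha)\asymp1+\min_{j\in[d]}\frac{\log(d/(j\alpha))}{\ell_j}.$$

*(iv) Fix a model with $\Gamma<\infty$ and $\gamma_1>0$. As $\alpha\to0$,*

$$k^*(\alpha)=(1+o(1))\frac{\log(1/\alpha)}{\gamma^*},\qquad\text{and}\qquad\frac{\gamma_1}2\le\gamma^*\le\gamma_1.$$

*Both bounds on $\gamma^*$ are attained.*

The proof is in Appendix C.

**Remark 1** (Tightness of the bounds). The shift of $\alpha$ in (i) matters only where $\kappa$ changes abruptly. This can happen: if all workers guess on a task type of mass $2\alpha_0$, no budget achieves a risk below $\alpha_0$. Parts (ii) and (iii) give conditions under which the shift costs only a constant factor.

## IV. Algorithms and performance analysis

Both algorithms take the budget $k$ as an input, and they share their first stage.

### A. A worker profiling stage

This stage estimates how reliable each worker is on tasks that resemble a given pilot task. Types that look alike may be merged, which is why no separation is needed.

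**Algorithm 1** (Profiling). The parameters are $\zeta\in(0,0.01]$, $\beta\in(0,1/2)$ and $\mu_0\in(0,1]$. Take a set $\mathcal S$ of $r\ge r_0$ *pilot tasks*, *panel workers* $1,\dots,N$, and a disjoint set $\mathcal V$ of $n_0$ *reference workers*, where

$$r_0=\Big\lceil\frac1{\mu_0}\max\Big\{\frac2\zeta,\ 8\log\frac2{\mu_0\beta}\Big\}\Big\rceil,\qquad n_0=\Big\lceil\frac2{\zeta^2}\log\frac{2r^2}\beta\Big\rceil.$$

1. Assign every pilot task to all $N+n_0$ workers.
2. For $i,l\in\mathcal S$, compute $b_i=\frac1{n_0}\sum_{j\in\mathcal V}M_{ij}$ and $C_{il}=\frac1{n_0}\sum_{j\in\mathcal V}M_{ij}M_{lj}$. Let $\tilde a_i=1$ if $b_i\ge0$, and $\tilde a_i=-1$ otherwise.
3. Let $\mathcal N_i$ be the set of $l\in\mathcal S$ such that $\big||C_{ih}|-|C_{lh}|\big|\le2\zeta$ for all $h\in\mathcal S\setminus\{i,l\}$.
4. For $i,i'\in\mathcal S$ and each of the $N+n_0$ workers $j$, output

$$\hat x_{ij}=\frac1{|\mathcal N_i|}\sum_{l\in\mathcal N_i}\tilde a_lM_{lj},\qquad\hat G_{ii'}=\frac1{n_0}\sum_{j\in\mathcal V}\hat x_{ij}\hat x_{i'j}.$$

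We always run this stage on two disjoint pilot sets. The first run is used to label all tasks outside the first set, and the second run is used to label the first set. It therefore suffices to describe and analyze the labeling of a task outside $\mathcal S$.

Call a task type *common* if $\mu(t)\ge\mu_0$, and *rare* otherwise. Let $r_t$ be the number of pilot tasks of type $t$. Let $\mathcal F$ be generated by the types of the pilot tasks, and by the types of the reference workers and their answers on $\mathcal S$.

Given $\mathcal F$, the records $\omega_j=(w_j,(M_{lj})_{l\in\mathcal S})$ of the panel workers are i.i.d., and $\hat x_{ij}=u_i(\omega_j)$ for a function $u_i$ determined by $\mathcal F$. Put

$$\tilde G_{ii'}=\mathbb E[u_i(\omega_1)u_{i'}(\omega_1)\mid\mathcal F],\qquad g_i(t)=\mathbb E[u_i(\omega_1)x_t(w_1)\mid\mathcal F].$$

**Lemma 1** (Guarantee of Algorithm 1). *There is an event $\mathcal E\in\mathcal F$ of probability at least $1-2\beta$ on which, for all $i,i'\in\mathcal S$ and all common $t$:*

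*(i) $\frac12\le\frac{r_t}{r\mu(t)}\le2$, $\big||b_i|-\bar x_{t_i}\big|\le\zeta$, and $\mathcal N_i$ contains all pilot tasks of type $t_i$;*

*(ii) $|\hat G_{ii'}-\tilde G_{ii'}|\le\zeta$ and $|g_i(t)-G(t_i,t)|\le6\zeta$;*

*(iii) if $t_{i'}=t$, then $|\tilde G_{ii'}-G(t_i,t)|\le11\zeta$.*

The proof is in Appendix D.

### B. Inference algorithm attaining the exact limit

**Algorithm 2** (Plug-in inference). Let $N\ge k$ and run Algorithm 1. For each $k$-subset $J\subseteq[N]$, define

$$\hat P_J(y)=\frac1r\sum_{i\in\mathcal S}\prod_{j\in J}\frac{1+\hat x_{ij}y_j}2.$$

1. Choose $J$ to minimize $\sum_y\min\{\hat P_J(y),\hat P_J(-y)\}$. If $N=k$, simply take $J=[k]$.
2. Collect the answers $y$ of the workers in $J$ to the task. Output the sign of $\hat P_J(y)-\hat P_J(-y)$, breaking ties with a fair coin.

The algorithm uses at most $k+2r(n_0+N)/m$ answers per task. For $N=k$, its assignment is fixed and it runs in polynomial time. For $N>k$, it is one-shot, and Step 1 is an exhaustive search.

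Let $R_{k,N}=\mathbb E\min_JR((w_j)_{j\in J})$, so that $R_{k,k}=R_k$. If $N\ge\nu_{\min}^{-1}\max\{2k,8\log(d/\beta)\}$, the Chernoff bound shows that with probability at least $1-\beta$ every worker type occurs at least $k$ times in the panel. In that case $R_{k,N}\le R_k^\circ+\beta$.

**Theorem 3** (Statistical analysis of Algorithm 2). *Assume $m\ge2r$.*

*(a) For every $\beta\in(0,1/2)$, the parameters can be chosen from $(d,N,\beta)$ alone, with $r$ and $n_0$ polynomial in $(d,N,1/\beta)$, so that in every model the risk is at most $R_{k,N}+10\beta$.*

*(b) For every $\epsilon,\eta\in(0,1]$, the parameters can be chosen from $(k,N,\epsilon,\eta)$ alone, with $r$ and $n_0$ polynomial in $(k,\log N,1/\epsilon,1/\eta)$, so that the risk is at most $(1+2\epsilon)R_{k,N}$ in every model with $\mu_{\min},\nu_{\min}\ge\eta$ and $\max_{t,w}x_t(w)\le1-\eta$.*

**Remark 2** (Statistical optimality of Algorithm 2). By Theorem 2, no fixed assignment with at most $k$ workers per task has risk below $R_k$, and no such one-shot assignment has risk below $R_k^\circ$. Theorem 3 approaches both values with vanishing overhead. For a fixed model, part (b) reaches the constant in Corollary 1(iv) with a number of tasks that is polylogarithmic in $1/\alpha$.

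### C. Inference algorithm with fewer tasks

The plug-in rule needs accurate likelihoods. The next algorithm needs only inner products of accuracy about $1/k$. Throughout, let $\rho=1/\sqrt6$. For weights $\sigma_i\ge0$, numbers $u_{ij}\in[-1,1]$ and a matrix $A$, define the score

$$Z_{\sigma,u,A}(y)=\sum_{i,i'}\sigma_i\sigma_{i'}\prod_{j=1}^k\Big[\rho(1+\rho u_{ij}y_j)(1+\rho u_{i'j}y_j)+(1-\rho)\Big(1+\frac{A_{ii'}}6\Big)\Big].\tag{2}$$

The *score rule* for $Z$ outputs $+1$ with probability $Z(y)/(Z(y)+Z(-y))$, and tosses a fair coin if $\sigma=0$. The *guarded rule* outputs the majority answer if $|\sum_jy_j|\ge k/4$, and follows the score rule otherwise.

**Algorithm 3** (Inference by a smoothed score). Run Algorithm 1 with $N=k$, $\zeta=1/(100k)$ and $r=r_0$.

1. Put $\hat K_{ii'}=(1+\hat G_{ii'}/6)^k$ and $I=\{i\in\mathcal S:|b_i|\le0.49\}$.
2. Find a feasible $\sigma\in\mathbb R^{\mathcal S}$ whose value is within $\beta$ of the optimum of

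$$\text{minimize }\ \Lambda(\sigma)=\frac1r\sum_{i\in I}\frac1{1+(\hat K\sigma)_i}\quad\text{subject to }\ \sigma\ge0,\ \ \sigma^\top\hat K\sigma\le1.\tag{3}$$

3. Assign the task to the $k$ panel workers, and apply the guarded rule for $Z_{\sigma,\hat x,\hat G}$.

The matrix $\hat K$ is positive semidefinite by the Schur product theorem, so (3) is convex. Its feasible set lies in $[0,1]^r$ and contains $[0,(6/7)^{k/2}/r]^r$, and $0\le\Lambda\le1$. The ellipsoid method thus solves it in time polynomial in $r$, $k$ and $\log(1/\beta)$.

**Theorem 4** (Statistical analysis of Algorithm 3). *In every model, if $\mu_0\le\max\{\mu_{\min},\beta/d\}$ and $m\ge2r$, Algorithm 3 has risk at most*

$$64H(k/54)+10\beta.$$

*Its assignment is fixed. It uses at most $2k$ answers per task when $m\ge2rn_0/k$, and*

$$2rn_0/k=O\big(\mu_0^{-1}k(k+L)L\big),\qquad L=\log\frac{2k}{\mu_0\beta}.$$

In particular, any $k>54\kappa(\alpha/128)$ gives risk at most $\alpha$ with $\beta=\alpha/20$. The choice $\mu_0=\beta/d$ is always valid. The guarantee does not involve $\nu_{\min}$, $\Gamma$, or any gap between types.

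## V. Comparison with the existing results

### A. The ML oracle

Theorem III.1 of [1] shows that the oracle succeeds with $\log(1/\alpha)/\gamma_1$ answers per task. Under $\mathbb E_U$, the event $s=t$ has probability at least $1/d$. Also $1-G(t,t)\le\varrho_t$. Hence

$$\kappa(\alpha)\le\frac{\log(d/\alpha)}{\gamma_1}.$$

For $\alpha\le1/d$, Algorithm 3 therefore meets the oracle guarantee up to a universal constant in every model.

In the other direction, Jensen's inequality gives $1-G(t,t)\ge\varrho_t^2$. Theorem 2(a) and inequality (9) below then give risk at least $\frac1{16}e^{-24\gamma_2\bar k}$ for $\bar k\ge1$. Up to constants, this is Theorem III.2 of [1] without its term $\Gamma\sqrt{\bar k}$.

### B. The algorithm of [1] without side information

We have $(1-G)^{-\lambda}\ge e^{\lambda G}$ and $\mathbb E_UG(s,t)\ge(\mathbb E_U\bar x_t)^2$. Using either the diagonal terms or Jensen's inequality gives

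$$\kappa(\alpha)\le\min\Big\{\frac{\log(d/\alpha)}{\min_tG(t,t)},\ \frac{\log(1/\alpha)}{\min_t\bar x_t^2}\Big\}.\tag{4}$$

For uniform $\nu$, the exponents in Theorem IV.2 of [1] satisfy, in its notation,

$$\theta_1(t;\mathcal Q)\le d\bar x_t^2\le dG(t,t),\qquad(p^*(t)-q^*(t))^2\le dG(t,t)/4.$$

By (4), the budget of Algorithm 3 never exceeds the budget in that theorem by more than a constant factor. For nonuniform $\nu$, the algorithm of [1] samples equally from all worker clusters. The same comparison then holds for Algorithm 2 with worker selection, because $H^\circ\le H_\pi$ for uniform $\pi$.

### C. Examples

Let $\mu$ and $\nu$ be uniform, $d\ge4$ and $\alpha\le1/32$.

*The $(p,1/2)$ model.* Corollary 1(iii) gives

$$k^*(\alpha)\asymp\frac{d\log(d/\alpha)}{(2p-1)^2}.$$

For constant $\alpha$, this exceeds the oracle budget by a factor of order $\log d$.

For fixed $p<1$, selecting workers does not help. Given $\pi$, the set $U=\{t:\pi(t)\le2/d\}$ contains at least half of the types, so

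$$H_\pi(\lambda)\ge\frac{1/2}{1+\frac2d(1-2/d)^{-\lambda}}.$$

Theorem 2(b) then requires order $d\log(d/\alpha)$ answers per task. In this model Algorithm 3 needs order $d^3\log^3(d/\alpha)$ tasks, as does the specialized algorithm of [7]. Theorem IV.2 of [1] needs at least order $d^5$.

*Several reliable types per task.* Let $x_t(w)=\frac12$ on a set $E_t$ of size $\delta d$, and $x_t(w)=0$ elsewhere. All such models have $\gamma_1=\gamma_2\asymp\delta$.

If the $E_t$ are cyclic intervals and $\delta\le1/2$, then $\ell_j\asymp\delta$ for $j\le\delta d$, and $\ell_j=0$ for $j\ge2\delta d$. Hence $k^*(\alpha)\asymp\delta^{-1}\log(1/(\delta\alpha))$. For $\delta\asymp d^{-1/2}$, Algorithm 3 uses $O(\sqrt d\log(d/\alpha))$ answers per task. All algorithmic guarantees in [1] without side information are then of order at least $d\log(1/\alpha)$.

Now let the $E_t$ be the hyperplanes of a $b$-dimensional projective space over a field with $b$ elements. Then $\delta\asymp1/b$, $d\ge b^b$, and $\ell_j\asymp b^{-2}$ for $j\ge2$. For fixed $\alpha$ this gives $k^*\asymp b^2$, whereas intervals of the same size give $k^*\asymp b\log b$. Thus no formula in $d,\gamma_1,\gamma_2,\Gamma$ and $\alpha$ can describe the sample complexity.

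## VI. Conclusion

We determined the sample complexity of the $d$-type specialization model for every reliability matrix, and showed that the optimal risk can be approached efficiently without knowledge of the model.

Three questions remain open. We do not know whether the best workers can be selected in polynomial time, or how the one-shot limit depends on $\Gamma$. We have not shown that our conditions on $m$ are necessary. Finally, our lower bounds do not cover schemes that choose the next worker for a task after seeing answers to that same task.

## VII. Proofs of theoretical results

### A. Proof of Theorem 3

On $\mathcal E$, if the pilot task $i$ has a common type $t$, Lemma 1 gives

$$\mathbb E[(u_i(\omega_1)-x_t(w_1))^2\mid\mathcal F]=\tilde G_{ii}-2g_i(t)+G(t,t)\le23\zeta.\tag{5}$$

Write $P_J=P_{(w_j)_{j\in J}}$. Consider rules that output $-1$ with probability $\phi(y)$, where $\phi(y)+\phi(-y)=1$. Given the worker types and the pilot data, such a rule errs with probability $\sum_yP_J(y)\phi(y)$ under either label. The minimum of this quantity over $(J,\phi)$ is $\min_JR((w_j)_{j\in J})$. Algorithm 2 minimizes the same quantity with $\hat P_J$ in place of $P_J$.

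*(a)* Take $\mu_0=\beta/d$, $\zeta=\beta^2/(100N^2)$ and $r=r_0$. Define $\hat P_{[N]}$ and $P_{[N]}$ by the same formulas on all $N$ coordinates. Every $\hat P_J$ and $P_J$ is a marginal of these. The excess error is therefore at most $2\,\mathrm{TV}(\hat P_{[N]},P_{[N]})$, where $\mathrm{TV}$ is total variation distance.

Replacing $\mu$ by the empirical distribution of the pilot types changes $P_{[N]}$ by at most $\frac12\sqrt{d/r}\le\beta$ in expected total variation. Next replace $x_{t_i}(w_j)$ by $\hat x_{ij}$ in the component belonging to pilot task $i$. This changes that component by at most $\min\{1,\frac12\sum_j|\hat x_{ij}-x_{t_i}(w_j)|\}$.

On $\mathcal E$ and for common $t_i$, the conditional expectation of this bound is at most $\frac N2\sqrt{23\zeta}\le\beta$, by (5). Rare types contribute at most $\beta$ on average, and $\mathcal E^c$ contributes at most $2\beta$. The expected total variation is thus at most $5\beta$, which proves (a).

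*(b)* Take

$$\mu_0=\eta,\qquad\Delta=\frac{\epsilon\eta}{8k},\qquad\zeta=\frac{\eta\Delta^2}{100},\qquad\beta=\frac{\epsilon\eta^k}6.$$

Let $r\ge r_0$ be the least integer with $4rN\exp(-r\eta\Delta^2/16)\le\beta$. Then $r$ and $n_0$ have the stated size, and all types are common.

Work on $\mathcal E$. By (5), Jensen's inequality and $\nu_{\min}\ge\eta$, the mean of $\hat x_{ij}$ given $\mathcal F$ and $w_j$ is within $\sqrt{23\zeta/\eta}\le\Delta/2$ of $x_{t_i}(w_j)$. Under the same conditioning, $\hat x_{ij}$ is an average of at least $r\eta/2$ independent signs. By Hoeffding's inequality, it deviates from its mean by more than $\Delta/2$ with probability at most $2e^{-r\eta\Delta^2/16}$.

By the Chernoff bound, $|r_t/(r\mu(t))-1|>\epsilon/8$ has probability at most $2e^{-r\eta\epsilon^2/192}\le2e^{-r\eta\Delta^2/16}$. There are at most $1/\eta\le r$ task types. So with probability at least $1-3\beta$,

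$$|\hat x_{ij}-x_{t_i}(w_j)|\le\Delta\quad\text{for all }i\in\mathcal S,\ j\in[N],\qquad\Big|\frac{r_t}{r\mu(t)}-1\Big|\le\frac\epsilon8\quad\text{for all }t.$$

On this event, each ratio $(1+\hat x_{ij}y_j)/(1+x_{t_i}(w_j)y_j)$ is within $\epsilon/(8k)$ of $1$. Hence for all $J$ and $y$,

$$(1-\epsilon/4)P_J(y)\le\hat P_J(y)\le e^{\epsilon/4}P_J(y).$$

The error of the algorithm then exceeds the minimum by a factor of at most $e^{\epsilon/4}/(1-\epsilon/4)\le1+\epsilon$. The risk is therefore at most $(1+\epsilon)R_{k,N}+3\beta$. Finally, $P_{\mathbf v}(y)\ge(\eta/2)^k$ implies $R_{k,N}\ge\eta^k/2$, so $3\beta\le\epsilon R_{k,N}$. ∎

### B. Proof of Theorem 4

We use Lemmas 3–5 of Appendix A. The number of answers is $mk+2rn_0$, which gives the claim about the budget.

Put $h=H(k/54)$ and $\vartheta=e^{1/25}$. Since $\zeta=1/(100k)$,

$$(1+z'/6)^k\le\vartheta(1+z/6)^k\qquad\text{whenever }z\ge-1\text{ and }-3\le z'\le z+20\zeta.\tag{6}$$

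Condition on $\mathcal F$ and suppose that $\mathcal E$ holds. The weights $\sigma$ are then fixed. By symmetry, let the task have label $+1$. Let $e_t$ be the error probability of the score rule when the task has type $t$.

**Step 1: the error is controlled by (3).** Let $t$ be common with $\bar x_t\le0.48$, and let $l$ be any pilot task of type $t$. Then $l\in I$ by Lemma 1(i). We claim that

$$e_t\le\frac{1.6}{1+(\hat K\sigma)_l}.\tag{7}$$

This is trivial if $\sigma=0$, so assume $\sigma\ne0$. Exchanging $\hat G$ and $\tilde G$ changes each factor in (2) by a ratio of at most $1+\zeta/5$. Hence $Z_{\sigma,\hat x,\hat G}$ and $Z=Z_{\sigma,\hat x,\tilde G}$ are within a factor $\vartheta$ of each other. Lemma 1 also gives

$$\tilde G_{ii'}-g_i(t)-g_{i'}(t)\le\hat G_{ii'}+13\zeta,\qquad\hat G_{il}\le g_i(t)+18\zeta.$$

Let $Y$ denote the panel's answers. Using $\frac a{a+b}\le\frac12\sqrt{a/b}$, Lemma 3 and (6), we obtain

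$$e_t\le\frac\vartheta2\,\mathbb E\sqrt{\frac{Z(-Y)}{Z(Y)}}\le\frac\vartheta2\cdot\frac{(\vartheta\,\sigma^\top\hat K\sigma)^{1/2}}{\vartheta^{-1}(\hat K\sigma)_l}\le\frac{0.6}{(\hat K\sigma)_l}.$$

Together with $e_t\le1$, this proves (7). Since $\mu(t)\le2r_t/r$, the sum of $\mu(t)e_t$ over these types is at most $3.2\Lambda(\sigma)$.

**Step 2: the optimum of (3) is small.** Let $W$ be the set of common types with $\bar x_t\le1/2$. Let $\hat\beta$ be the fraction of pilot tasks whose type is rare. By Lemma 1(i), every $i\in I$ has a rare type or a type in $W$. If $W$ is empty, the optimum is at most $\hat\beta$.

Otherwise, take $K$ and $\tau$ from Lemma 4. Put $\sigma'_i=\vartheta^{-1/2}\tau_{t_i}/r_{t_i}$ if $t_i\in W$, and $\sigma'_i=0$ if not. By Lemma 1 and (6), $\hat K_{ii'}$ and $K(t_i,t_{i'})$ are within a factor $\vartheta$ when both types lie in $W$. So $\sigma'$ is feasible, and $(\hat K\sigma')_i\ge\vartheta^{-3/2}(K\tau)_{t_i}$ whenever $t_i\in W$. Since $r_t/r\le2\mu(t)$, in both cases

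$$\Lambda(\sigma)\le18\vartheta^{3/2}h+\hat\beta+\beta.$$

**Step 3: conclusion.** The rare types have total mass at most $\beta$, so $\mathbb E\hat\beta\le\beta$. Apply Lemma 5, and count rare types and $\mathcal E^c$ as errors. The risk is at most

$$2h+3.2\,(18\vartheta^{3/2}h+2\beta)+\beta+2\beta\le64h+10\beta.\qquad∎$$

## Appendix A. Proof of Theorem 1

We first prove a smoothing inequality. Its essential feature is that the operator $\mathsf T$ does not depend on $\xi$, which will encode the unknown task type.

**Lemma 2.** *Let $(\Omega,P_0)$ be a finite probability space, and let $\xi:\Omega\to[-1,1]$ have mean zero. Write $\mathbb E_\xi$ for expectation under $((1+\xi)P_0)^{\otimes k}$. Let $\mathsf T\varphi=\rho\varphi+(1-\rho)\mathbb E_0\varphi$ for functions $\varphi$ on $\Omega$. Then for every $f:\Omega^k\to(0,\infty)$,*

$$\mathbb E_\xi\frac1{\mathsf T^{\otimes k}(f^2)}\le\frac1{(\mathbb E_{\rho\xi}f)^2}.$$

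*Proof.* Let $k=1$. Normalize $\mathbb E_0f^2=1$ and put $v=f^2-1$, so that $\mathbb E_0v=0$. Let $A=\mathbb E_0\frac{1+\xi}{1+\rho v}$ and $B=\mathbb E_0[(1+\rho\xi)f]$. The identities $\frac1{1+z}=1-z+\frac{z^2}{1+z}$ and $2f=2+v-(f-1)^2$ give

$$A+2B-3=\mathbb E_0\Big[(1+\xi)\frac{\rho^2v^2}{1+\rho v}-(1+\rho\xi)(f-1)^2\Big].$$

By Cauchy-Schwarz, $(f+1)^2\le(1+\rho v)/(\rho(1-\rho))$. The integrand is therefore at most

$$(f-1)^2\Big[\frac{\rho(1+\xi)}{1-\rho}-1-\rho\xi\Big].$$

The bracket increases with $\xi$. At $\xi=1$ it is negative, because $2\rho<1-\rho^2$. Hence $A+2B\le3$, and the AM-GM inequality gives $AB^2\le1$.

For $k>1$ we use induction. For $z\in\Omega$ and $z'\in\Omega^{k-1}$, put

$$F(z,z')=\big[\mathsf T^{\otimes(k-1)}(f(z,\cdot)^2)(z')\big]^{1/2}.$$

Write $\|\varphi\|_{-2}=(\mathbb E_\xi\varphi^{-2})^{-1/2}$ for positive functions of $z'$. Let $\mathbb E_z$ average over $z\sim(1+\rho\xi)P_0$. The case $k=1$, applied in the first coordinate, bounds the left side of the lemma by $\|\mathbb E_zF(z,\cdot)\|_{-2}^{-2}$. The reverse Minkowski inequality and the induction hypothesis give

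$$\|\mathbb E_zF(z,\cdot)\|_{-2}\ge\mathbb E_z\|F(z,\cdot)\|_{-2}\ge\mathbb E_{\rho\xi}f.\qquad∎$$

**Lemma 3.** *Let $\omega_1,\dots,\omega_k$ be i.i.d. on a finite set, and let $x$ and $u_i$ be functions from that set to $[-1,1]$. Given the $\omega_j$, let $Y_j$ be independent signs with means $x(\omega_j)$. Put $A_{ii'}=\mathbb E[u_iu_{i'}]$ and $g_i=\mathbb E[u_ix]$. For nonzero $\sigma\ge0$, let $Z$ be the score (2) with $u_{ij}=u_i(\omega_j)$. Then*

$$\mathbb E\sqrt{\frac{Z(-Y)}{Z(Y)}}\le\frac{\Big[\sum_{i,i'}\sigma_i\sigma_{i'}\big(1+\frac{A_{ii'}-g_i-g_{i'}}6\big)^k\Big]^{1/2}}{\sum_i\sigma_i\big(1+\frac{g_i}6\big)^k}.$$

*Proof.* By Cauchy-Schwarz, the left side is at most $(\mathbb EZ(-Y))^{1/2}(\mathbb E[1/Z(Y)])^{1/2}$. For each pair $(i,i')$, the $k$ factors in $Z(-Y)$ are independent with mean $1+\rho^2(A_{ii'}-g_i-g_{i'})$. This gives the numerator.

For the denominator, let $P_0$ be the law of $(\omega,y)$ with $y$ an independent fair sign. Take

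$$\xi(\omega,y)=x(\omega)y,\qquad f=\sum_i\sigma_i\prod_j(1+\rho u_i(\omega_j)y_j).$$

Then $Z=\mathsf T^{\otimes k}(f^2)$ and $\mathbb E_{\rho\xi}f=\sum_i\sigma_i(1+\rho^2g_i)^k$. Apply Lemma 2. ∎

The next lemma chooses how much confidence each task type receives.

**Lemma 4.** *Let $W$ be a nonempty set of task types with $\bar x_t\le1/2$, and let $K(s,t)=(1+G(s,t)/6)^k$ on $W\times W$. There is a vector $\tau>0$ with $\tau^\top K\tau=1$ and*

$$\sum_{t\in W}\frac{\mu(t)}{(K\tau)_t}\le9H(k/54).$$

*Proof.* Minimize $\frac12v^\top Kv-2\sum_{t\in W}\sqrt{\mu(t)v_t}$ over $v\ge0$. A minimizer exists because all entries of $K$ are at least $1$. It is positive because the square root has infinite slope at zero. Thus $(Kv)_t=\sqrt{\mu(t)/v_t}$, and

$$V:=v^\top Kv=\sum_t\sqrt{\mu(t)v_t}.$$

For $\tau=v/\sqrt V$, we get $\tau^\top K\tau=1$ and

$$\sum_t\frac{\mu(t)}{(K\tau)_t}=V^{3/2}=\Big(\sum_t\sqrt{\mu(t)\tau_t}\Big)^2=\Big(\int_0^\infty\mu(U_z)\,dz\Big)^2,\tag{8}$$

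where $U_z=\{t\in W:\tau_t>z^2\mu(t)\}$.

The function $9\log(1+g/6)+\log(1-g)$ is concave, and it is nonnegative at $g=0$ and $g=1/2$. Since $G\le1/2$ on $W\times W$, this gives $K\ge(1-G)^{-k/9}$ entrywise. Put $h=H(k/54)$, which is positive. For nonempty $U_z$, Jensen's inequality and (1) yield

$$1=\tau^\top K\tau\ge z^4\mu(U_z)^2\,\mathbb E_{U_z}K(s,t)\ge z^4\mu(U_z)^2\max\{1,\mu(U_z)/h\}^6.$$

Hence $\mu(U_z)\le\min\{z^{-2},h^{3/4}z^{-1/2}\}$. Splitting the integral in (8) at $z=h^{-1/2}$ bounds it by $2\sqrt h+\sqrt h$. ∎

The majority guard handles the types on which most workers are reliable.

**Lemma 5.** *Suppose that, for a task of type $t$ and label $+1$, the $k$ answers are i.i.d. with mean $\bar x_t$, and the score rule errs with probability $e_t$. Then the error of the guarded rule, averaged over $t\sim\mu$, is at most*

$$2H(k/54)+\sum_{t:\,\bar x_t\le0.48}\mu(t)e_t.$$

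*Proof.* Let $X$ be the sum of the answers. If $\bar x_t\le0.48$, the error is at most $e_t+\mathbb P\{X\le-k/4\}$. By Hoeffding's inequality,

$$\mathbb P\{X\le-k/4\}\le e^{-k/32}\le2^{-k/27}\le(1-G(t,t))^{k/27}.$$

Now let $\bar x_t>0.48$ and put $\delta=1-\bar x_t$. If $\delta=0$, there is no error. Otherwise, the error is at most $\mathbb P\{X<k/4\}\le e^{-kD}$, where $D=D(3/8\,\|\,\delta/2)$ is the binary relative entropy. At $\delta=0.52$, Pinsker's inequality gives $D\ge0.026>\frac1{27}\log(1/\delta)$. For $\delta\le0.52$, the derivative of $D$ with respect to $\log(1/\delta)$ is $\frac38-\frac58\frac\delta{2-\delta}>\frac1{27}$. So the error is at most $\delta^{k/27}\le(1-G(t,t))^{k/27}$.

It remains to show that, for $\lambda>0$,

$$\sum_t\mu(t)(1-G(t,t))^{2\lambda}\le2H(\lambda).\tag{9}$$

Let $U_z=\{t:(1-G(t,t))^\lambda>z\}$. Since $G(s,t)\le\max\{G(s,s),G(t,t)\}$, definition (1) gives $z\mu(U_z)\le H(\lambda)$. The left side of (9) equals $\int_0^12z\mu(U_z)\,dz$, which proves it. ∎

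*Proof of Theorem 1.* Let $W=\{t:\bar x_t\le1/2\}$. If $W$ is empty, apply Lemma 5 with $\sigma=0$.

Otherwise, use the score indexed by $s\in W$ with $\sigma=\tau$ from Lemma 4, $u_{sj}=x_s(w_j)$ and $A=G$. For a task of type $t\in W$, Lemma 3 applies with $g_s=G(s,t)\ge0$, so its numerator is at most $1$. With $\frac a{a+b}\le\frac12\sqrt{a/b}$, this gives $e_t\le1/(2(K\tau)_t)$.

By Lemmas 4 and 5, the guarded rule errs with probability at most $6.5H(k/54)$. It uses only the model, the worker types and the answers, so this bounds $R_k$. Finally, $R_k^\circ$ is at most the average of $R(\mathbf v)$ over $\mathbf v\sim\pi^{\otimes k}$ for every $\pi$. This gives the second bound. ∎

## Appendix B. Proof of Theorem 2

**A single task.** Fix a nonempty set $U$ of task types, and define

$$f(\mathbf v,y)=\sum_{t\in U}\frac{\mu(t)}{\mu(U)}\prod_{j=1}^k(1+x_t(v_j)y_j),\qquad\tilde f(\mathbf v,y)=f(\mathbf v,-y).$$

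Let $\mathbb E_0$ average over uniform $y$ and over $\mathbf v\sim\nu^{\otimes k}$. Then $R_k\ge\frac12\mu(U)\,\mathbb E_0\min\{f,\tilde f\}$. Since $f\tilde f\le\min\{f,\tilde f\}(f+\tilde f)$, Cauchy-Schwarz and symmetry give

$$(\mathbb E_0f\tilde f)^2\le2\,\mathbb E_0\min\{f,\tilde f\}\cdot\mathbb E_0f^2\tilde f.\tag{10}$$

Expand the products, with $t'$ a third independent type from $U$:

$$\mathbb E_0f\tilde f=\mathbb E_U(1-G(s,t))^k,$$

$$\mathbb E_0f^2\tilde f=\mathbb E_U\big(1+G(s,t)-G(s,t')-G(t,t')\big)^k\le\mathbb E_U(1-G(s,t))^{-k}.$$

The last step holds because the base is the mean of a nonnegative product and is at most $1+G(s,t)$.

Put $B=\mathbb E_U(1-G)^{-3k}$. We may assume $B<\infty$, since otherwise $U$ contributes zero to (1). Jensen's inequality gives $\mathbb E_0f\tilde f\ge B^{-1/3}$ and $\mathbb E_0f^2\tilde f\le B^{1/3}$. By (10), $R_k\ge\mu(U)/(4B)$. Maximizing over $U$ gives $R_k\ge\frac14H(3k)$.

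Now let $\Gamma<\infty$. Fix $\mathbf v$ with empirical distribution $\pi$, and let $\mathbb E_0$ average over $y$ only. Put $c=1+\Gamma$. For $0\le z\le\max_{t,w}x_t(w)$,

$$-\log(1-z)\le z\Big(1+\log\frac1{1-z}\Big)\le cz.$$

The same expansions therefore give

$$\mathbb E_0f\tilde f=\mathbb E_U\prod_j(1-x_s(v_j)x_t(v_j))\ge\mathbb E_U(1-G_\pi)^{ck},$$

$$\mathbb E_0f^2\tilde f\le\mathbb E_U\prod_j(1+x_s(v_j)x_t(v_j))\le\mathbb E_U(1-G_\pi)^{-k}.$$

With $B=\mathbb E_U(1-G_\pi)^{-(2c+1)k}$, the first quantity is at least $B^{-c/(2c+1)}$ and the second is at most $B^{1/(2c+1)}$. Inequality (10) again yields $R(\mathbf v)\ge\mu(U)/(4B)$. Hence $R_k^\circ\ge\frac14H^\circ((3+2\Gamma)k)$.

**All tasks.** Give the labels independent uniform priors. Condition on the worker types and on the internal randomness of the scheme. For a fixed or one-shot assignment, the likelihood of all answers is $\prod_iP_{\mathbf v_i}(a_i\mathbf M_i)$. Here $\mathbf v_i$ and $\mathbf M_i$ list the types and the answers of the workers in $\mathcal A(i)$.

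The posterior of $a_i$ thus depends only on $(\mathbf v_i,\mathbf M_i)$. The set $\mathcal A(i)$ is chosen independently of $(a_i,t_i)$ and before task $i$ is answered. So every estimator errs on task $i$ with probability at least $\mathbb ER(\mathbf v_i)$. This equals $R_{|\mathcal A(i)|}$ for a fixed assignment, and is at least $\mathbb ER^\circ_{|\mathcal A(i)|}$ for a one-shot assignment.

By Markov's inequality, a uniformly chosen task has at most $2\bar k$ workers with probability at least $1/2$. The single-task bounds and the monotonicity of $H$ and $H^\circ$ finish the proof. ∎

## Appendix C. Proof of Corollary 1

*(i)* The lower bound follows from Theorem 2(a). For the upper bound, take $k=\lfloor54\kappa(\alpha/8)\rfloor+1$. Theorem 1 gives $R_k\le7\alpha/8$. Apply Theorem 3(a) with $N=k$ and $\beta=\alpha/80$, and let $m\to\infty$.

*(ii)* Suppose $H(\lambda)\le8\alpha$. Since $\mu(U)/(8\alpha)\ge2$ for every $U$, Jensen's inequality gives

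$$\mathbb E_U(1-G)^{-7\lambda}\ge\Big(\frac{\mu(U)}{8\alpha}\Big)^7\ge\frac{8\mu(U)}\alpha.$$

Hence $\kappa(\alpha/8)\le7\kappa(8\alpha)$. Also $k^*(\alpha)\ge1-2\alpha$, because $R_0=1/2$. Combine these facts with (i).

*(iii)* The function $(1-g)^{-\lambda}$ has nonnegative power series coefficients. By the Schur product theorem, the matrix with entries $(1-G(s,t))^{-\lambda}$ is positive semidefinite. Its row sums are equal, so the uniform vector minimizes its quadratic form over probability vectors. Thus $U=[d]$ is optimal in (1), and $H(\lambda)=d/\sum_je^{\lambda\ell_j}$.

Let $\lambda_0=\min_j\log(d/(j\alpha))/\ell_j$, which is finite unless $G=0$. Then $H(\lambda_0)\le\alpha$. For $\alpha\le1/4$,

$$\frac1{H(\lambda_0/2)}\le\frac1d\sum_j\sqrt{\frac d{j\alpha}}<\frac2{\sqrt\alpha}\le\frac1\alpha.$$

So $\lambda_0/2\le\kappa(\alpha)\le\lambda_0$. For $\alpha\le1/32$, replacing $\alpha$ by $8\alpha$ or $\alpha/8$ changes $\lambda_0$ by at most a constant factor. Now use (i) and $k^*(\alpha)\ge1-2\alpha$.

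*(iv)* We use Chernoff's theorem [17]: for distributions $P,P'$ with the same finite support,

$$-\frac1k\log\sum\min\{P^{\otimes k},(P')^{\otimes k}\}\to C(P,P').$$

Let $O_k$ be the largest of these sums over the pairs $(P_s^+,P_t^-)$. Then $\mu_{\min}O_k\le2R_k\le d^2O_k$, so $-\frac1k\log R_k\to\gamma^*$.

Theorem 3(b) now gives the upper bound on $k^*$. For each $\gamma>\gamma^*$, there is $c_\gamma>0$ with $R_k\ge c_\gamma e^{-\gamma k}$ for all $k$. Theorem 2(a) and convexity give the lower bound.

By symmetry, $C(P_t^+,P_t^-)=-\log\varrho_t$. Hence $\gamma^*\le\gamma_1$, with equality for a single task type.

Next write $x_s(w)=\sin a_w$ and $x_t(w)=\sin b_w$, with angles in $[0,\pi/2]$. Then $\sum\sqrt{P_s^+P_t^-}=\sum_w\nu(w)\cos\frac{a_w+b_w}2$, and

$$\cos^2\frac{a_w+b_w}2\le\cos\frac{a_w+b_w}2\cos\frac{a_w-b_w}2=\frac{\cos a_w+\cos b_w}2.$$

Jensen's inequality gives $\sum\sqrt{P_s^+P_t^-}\le\sqrt{(\varrho_s+\varrho_t)/2}$, so $\gamma^*\ge\gamma_1/2$.

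For equality, take the $(p,1/2)$ model with $d=2$ and $2p-1=\sin a$. There $\varrho_t=\cos^2(a/2)$. By symmetry $z=1/2$ is optimal, so $C(P_1^+,P_2^-)=-\log\cos(a/2)=\gamma_1/2$. ∎

## Appendix D. Proof of Lemma 1

Let $\mathcal E$ be the event that $\frac12\le r_t/(r\mu(t))\le2$ for all common $t$, and that for all distinct $i,l\in\mathcal S$,

$$|b_i-a_i\bar x_{t_i}|\le\zeta,\qquad|C_{il}-a_ia_lG(t_i,t_l)|\le\zeta.$$

There are at most $1/\mu_0$ common types. By the Chernoff bound, the first condition fails with probability at most $\frac2{\mu_0}e^{-r\mu_0/8}\le\beta$. Given the pilot types, the reference workers are i.i.d. By Hoeffding's inequality, the other conditions fail with probability at most $2r^2e^{-n_0\zeta^2/2}\le\beta$. From now on, assume $\mathcal E$.

Since $G\ge0$, we have $\big||C_{ih}|-G(t_i,t_h)\big|\le\zeta$ for $h\ne i$. Part (i) follows. Moreover, for $l\in\mathcal N_i$,

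$$|G(t_l,t_h)-G(t_i,t_h)|\le4\zeta\qquad\text{for all }h\in\mathcal S\setminus\{i,l\}.\tag{11}$$

A common type has $r_t\ge r\mu_0/2\ge1/\zeta\ge3$ pilot tasks. So (11) implies, for $l\in\mathcal N_i$,

$$|G(t_l,t)-G(t_i,t)|\le4\zeta\qquad\text{for all common }t.\tag{12}$$

Let $\chi_l=\tilde a_la_l$. If $\chi_l=-1$, then $\bar x_{t_l}\le\zeta$, and hence $G(t_l,\cdot)\le\zeta$. Therefore $\chi_lG(t_l,t)$ is within $2\zeta$ of $G(t_l,t)$, and $\chi_l\chi_{l'}G(t_l,t_{l'})$ is within $2\zeta$ of $G(t_l,t_{l'})$.

*(ii)* The number $g_i(t)$ is the average of $\chi_lG(t_l,t)$ over $l\in\mathcal N_i$. By (12), it is within $6\zeta$ of $G(t_i,t)$.

Both $\hat G_{ii'}$ and $\tilde G_{ii'}$ are averages over $(l,l')\in\mathcal N_i\times\mathcal N_{i'}$. For $l\ne l'$, their terms are $\tilde a_l\tilde a_{l'}C_{ll'}$ and $\chi_l\chi_{l'}G(t_l,t_{l'})$, which differ by at most $\zeta$. For $l=l'$, both terms equal $1$.

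*(iii)* Let $t_{i'}=t$ be common, and consider a pair with $l\ne l'$. Then $|G(t_l,t_{l'})-G(t_l,t)|\le4\zeta$. If $l\ne i'$, this is (11) for $l'\in\mathcal N_{i'}$ with $h=l$. If $l=i'$, it is (12) for $l'\in\mathcal N_{i'}$.

By (12) again, $G(t_l,t)$ is within $4\zeta$ of $G(t_i,t)$. So each such term of $\tilde G_{ii'}$ is within $10\zeta$ of $G(t_i,t)$. The pairs with $l=l'$ form a fraction of at most $1/|\mathcal N_{i'}|\le\zeta$, and their terms differ from $G(t_i,t)$ by at most $1$. The total is at most $11\zeta$. ∎
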